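# Out of Place: The Worst-Case Error of Linear Dynamics on Almost-Regular Clustered Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Averaging protocol of Becchetti, Clementi, Natale, Pasquale and Trevisan, nodes start from random signs, repeatedly average over their neighbors, and color themselves by the direction of their last change. Suppose the graph has two equal communities, and every node has degree $(1\pm\gamma)d$ and $b\pm\gamma d$ neighbors across the cut. Under a spectral gap, those authors show that an $O(\gamma^2)$ fraction of the nodes is misclassified.

We determine the true worst-case error. Fix $\nu=1-2b/d$ and a bound $\lambda\in(0,\nu)$ on the absolute values of all but the top two eigenvalues of the transition matrix, and let $\gamma$ be small. For $\nu<1$ the error is $\Theta(\gamma^p)$, where
$$p=\frac{2\operatorname{arccosh}(1/\lambda)}{\operatorname{arccosh}(1/\lambda)-\operatorname{arccosh}(\nu/\lambda)}>2 .$$
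For $\nu=1$ it is $e^{-\Theta(1/\gamma)}$, and exact recovery is guaranteed up to $\gamma=\Theta(1/\log n)$ and no further.

Our examples force the same error, up to a constant factor and with constant probability, on every linear dynamics that colors nodes by a sign, whatever its memory and running time. In contrast, a nonlinear second phase that knows $\lambda$, $\nu$ and the size of the graph removes all errors.

## 1 Introduction

Give every node of a graph an independent random sign. In each round, let it replace its value by the mean of its neighbors' values, and turn red if the value went down and blue otherwise. Becchetti et al. [1] proved that this *Averaging protocol* detects communities in a logarithmic number of rounds.

They give two worst-case guarantees for a pair of communities, both under a spectral gap. If all nodes have the same degree and the same number of neighbors across the cut, every node is classified correctly [1, Theorem 3.2]. If these numbers may deviate by $\gamma$ times the degree, all but an $O(\gamma^2)$ fraction are [1, Theorem 4.3].

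The second bound comes from Chebyshev's inequality, applied to the error in the second eigenvector. It does not tell us whether a small irregularity can really put any node on the wrong side. Nor does it tell us whether momentum, a better stopping time or more memory would help. We answer both questions for linear dynamics.

### 1.1 Our contributions

We work with the $(2n,d,b,\gamma)$-clustered graphs of [1], recalled in Section 2. Throughout, $\nu=1-2b/d$, and all but the top two eigenvalues of the transition matrix lie in $[-\lambda,\lambda]$. The numbers $0<\lambda<\nu\le1$ are fixed, constants may depend on them, and $\gamma$ is sufficiently small. For $\nu<1$, put
$$\theta=\operatorname{arccosh}\frac1\lambda,\qquad \varphi=\operatorname{arccosh}\frac\nu\lambda,\qquad p=p(\lambda,\nu)=\frac{2\theta}{\theta-\varphi}. \tag{1}$$

**The exact exponent.** For $\nu<1$, the protocol misclassifies an $O(\gamma^p)$ fraction of the nodes after $O(\log n)$ rounds, with high probability (Theorem 3.2). There are simple, exactly $d$-regular graphs on which it misclassifies an $\Omega(\gamma^p)$ fraction (Theorem 4.3).

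For example, $p\approx8.5$ when $(\lambda,\nu)=(0.1,0.5)$. The quadratic bound can therefore be improved for every fixed pair $(\lambda,\nu)$. Since $p\to2$ as $\lambda\to\nu$, no exponent larger than $2$ works for all pairs.

**Sparse cuts.** When $\nu=1$, the condition on the cut says that each node has at most $\gamma d$ neighbors in the other community. The same two theorems give worst-case error $e^{-\Theta(1/\gamma)}$. Exact recovery is guaranteed for $\gamma\le c/\log n$ and can fail for $\gamma\le C/\log n$ (Corollary 4.4).

**Optimality among linear dynamics.** Let nodes hold vectors of any length, update them for any number of rounds by a common linear rule, and take the sign of a coordinate as their color. The rule may change with time and may be tailored to the graph. On our examples, with probability at least $1/16$, the error is still at least a constant times the lower bound above (Theorem 5.1). Thus, for $\nu<1$, Averaging is worst-case optimal in this class up to a constant factor.

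The obstruction is not a lack of information. Following Averaging with $O(\log n)$ rounds of *clipped* averaging recovers the partition exactly, provided the nodes know $n$, $\lambda$ and $\nu$ (Theorem 6.1).

**Where the exponent comes from.** Our example is a ladder of levels in which level $i$ holds about an $e^{-2\theta i}$ fraction of the nodes. A bias of order $\gamma$ in the cut shifts the second eigenvector by about $\gamma e^{(\theta-\varphi)i}$ at level $i$. The shift overturns the signs at a level of mass $\gamma^{2\theta/(\theta-\varphi)}$. The upper bound rests on a weak $L^p$ inequality showing that no reversible chain amplifies a bias more efficiently (Lemma 3.1).

### 1.2 Related work and additional remarks

**Dynamics for block reconstruction.** Averaging has been extended to asynchronous communication [2, 3], to many clusters [4], and to volume-regular graphs, whose leading eigenvectors are exactly constant on communities [5]. These works give positive results. The lower bound of Olshevsky and Tsitsiklis [6] concerns the time that averaging algorithms need to reach consensus. We know of no earlier improvement of the quadratic bound on clustered graphs, and of no earlier lower bound on the error there.

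**Spectral clustering.** Worst-case analyses such as [7, 8] control misclassification through Euclidean estimates. In random block models, independence yields entrywise bounds and exponentially small error [9, 10]. Our upper bound assumes no randomness in the graph.

The closest result is by Boedihardjo, Deng and Strohmer [11]. They consider the ratio of the largest cut degree to the smallest algebraic connectivity of a cluster. For balanced clusters, they prove that spectral clustering is exact when this ratio is at most $c/\log n$. The positive half of Corollary 4.4 is the analogue of their theorem for Averaging. They ask whether a constant ratio suffices. The negative half answers no, and shows that $1/\log n$ is the right order, for every rounding that thresholds the Fiedler vector. This includes sweep cuts and $2$-means.

Bhaskara et al. [12] construct semirandom graphs on which normalized spectral bisection fails while the unnormalized version succeeds. Our graphs are regular, so the two versions fail together.

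**Techniques.** Testing an inequality against a power of its solution is a classical device, as in the Stroock–Varopoulos inequality [13]. Truncating the test function to reach the endpoint exponent is in the spirit of the decay estimates of Li and Wang [14]. The ladder imitates the radial walk on a regular tree and its spherical functions [15]. We turn it into a simple graph using random Cayley graphs [16]. Clipped averaging is a variant of the projected power method (see, e.g., [17]), and a clean-up phase also appears in [3].

## 2 Preliminaries

**Distributed block reconstruction.** Let $V=V_1\cup V_2$ with $|V_1|=|V_2|=n$. Following [1], a graph on $V$ is *$(2n,d,b,\gamma)$-clustered* if every degree is within $\gamma d$ of $d$ and every node's number of neighbors in the other community is within $\gamma d$ of $b$. The parameters $d$ and $b$ are real.

Let $\mathcal G(\lambda,\nu,\gamma)$ be the class of connected simple graphs of this kind, of any size and degree, such that $1-2b/d=\nu$ and $|\lambda_i|\le\lambda$ for all $i\ge3$. Here $1=\lambda_1\ge\dots\ge\lambda_{2n}$ are the eigenvalues of the transition matrix $P$ of the random walk.

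The *error* of a two-coloring is the fraction of misclassified nodes, under the better of the two ways of matching colors to communities. A *strong reconstruction* is a coloring with error zero.

> **Averaging protocol [1].** Choose $x^{(0)}$ uniformly in $\{-1,1\}^V$. In round $t\ge1$, set $x^{(t)}=Px^{(t-1)}$. Node $u$ is blue if $x^{(t)}(u)\ge x^{(t-1)}(u)$ and red otherwise.

Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are positive, depend only on $\lambda$ and $\nu$, and may change from line to line. **All statements about $\mathcal G(\lambda,\nu,\gamma)$ assume $0<\lambda<\nu\le1$ and $0<\gamma\le\gamma_0(\lambda,\nu)$.** We allow $\gamma$ to depend on $n$. "W.h.p." means with probability $1-O(n^{-1/2})$.

**The protocol and the second eigenvector.** Let $\pi$ be the stationary distribution, so that $1/(4n)\le\pi(u)\le1/n$. Write $\pi(f)=\sum_u\pi(u)f(u)$, $\langle f,g\rangle=\pi(fg)$ and $\|f\|^2=\langle f,f\rangle$. The matrix $P$ is self-adjoint for this inner product.

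Let $\chi=\mathbf 1_{V_1}-\mathbf 1_{V_2}$. Let $v$ be the orthogonal projection of $\chi$ on the second eigenvector, and put $z=v-\chi$. Let $\Pi$ be the orthogonal projection on the span of $\mathbf 1$ and $v$. The next two lemmas adapt the analysis of [1] and are proved in Appendix B.

**Lemma 2.1.** *Every graph in $\mathcal G(\lambda,\nu,\gamma)$ satisfies:*

1. $\|P\chi-\nu\chi\|_\infty\le4\gamma$, $\ \|z\|\le C\gamma$ *and* $|\lambda_2-\nu|\le5\gamma$;
2. $\|Pz-\lambda_2z\|_\infty\le9\gamma$;
3. $\|\Pi g\|^2\le\gamma\|g\|^2+5\pi(|g|)^2$ *for every* $g$.

**Lemma 2.2.** *On a graph in $\mathcal G(\lambda,\nu,\gamma)$, w.h.p. the following holds in all rounds $t\ge C\log n$. The Averaging protocol gives one color to all nodes with $v\ge1/2$ and the other color to all nodes with $v\le-1/2$.*

## 3 Tight weak reconstruction for clustered graphs

The quadratic bound uses only $\|z\|\le C\gamma$. We also use the pointwise information in Lemma 2.1(2). After adding a constant, $|z|$ becomes a positive function $w$ with $Pw\ge\mu w$, for some $\mu$ close to $\nu$. Such functions have light tails.

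**Lemma 3.1 (Tail inequality).** *For every $\delta>0$ there are $\varepsilon_0,C>0$, depending only on $\delta$, with the following property. Let $\delta\le\lambda'$ and $\lambda'+\delta\le\mu<1$. Let $P$ be a finite Markov chain, reversible with respect to $\pi$, such that*
$$\langle g,Pg\rangle\le\lambda'\|g\|^2+5\pi(g)^2\qquad\text{for all }g\ge0. \tag{2}$$
*If $w>0$ satisfies $Pw\ge\mu w$ pointwise and $\pi(w>L)\le\varepsilon_0$, then*
$$\pi(w\ge M)\le C\,(L/M)^{p(\lambda',\mu)}\qquad\text{for all }M>0 .$$

*Outline of Proof.* Write $p=p(\lambda',\mu)$. We apply (2) to $g=\min(w^{p/2},M^{p/2-1}w)$, and we test $Pw\ge\mu w$ against $g^2/w$. A linear combination of the two inequalities bounds a sum over edges. The value of $p$ makes every term of this sum nonnegative, and the truncation makes a term large when either endpoint has $w$ somewhat above $M$. The full proof is in Appendix C. ∎

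**Theorem 3.2 (Upper bound).** *On every graph in $\mathcal G(\lambda,\nu,\gamma)$, w.h.p. the error of the Averaging protocol in all rounds $t\ge C\log n$ is at most $C\gamma^p$ if $\nu<1$, and at most $e^{-c/\gamma}$ if $\nu=1$.*

*Proof.* Put $\lambda'=\lambda+\gamma$ and $\mu=\nu-5\gamma$, so that $\mu\le\lambda_2$. Since $\langle g,Pg\rangle\le\lambda\|g\|^2+\|\Pi g\|^2$, Lemma 2.1(3) gives (2). Lemma 2.1(2) gives $P|z|\ge|Pz|\ge\mu|z|-9\gamma$. Hence
$$w=a+|z|,\qquad a=\frac{9\gamma}{1-\mu},$$
satisfies $Pw\ge\mu w$. By Chebyshev's inequality, $\pi(w>a+C\gamma)\le\varepsilon_0$. With $p'=p(\lambda',\mu)$, Lemma 3.1 yields
$$\pi\big(|z|\ge\tfrac12\big)\le C\left(\frac{a+C\gamma}{a+1/2}\right)^{p'} .$$
By Lemma 2.2, w.h.p. the error is at most twice the left-hand side.

If $\nu<1$, then $a=O(\gamma)$ and $p'=p+O(\gamma)$. The bound is $O(\gamma^p)$ because $\gamma^{-O(\gamma)}=O(1)$.

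If $\nu=1$, then $a=9/5$, so the ratio is at most $4/5$. The denominator of $p'$ in (1) is $O(\gamma)$, so $p'\ge c/\gamma$. ∎

## 4 A matching family of regular graphs

We first build a small Markov chain and then realize it as a graph.

**The ladder.** Let $\eta=1/\lceil2/\gamma\rceil$, so that $\gamma/4\le\eta\le\gamma/2$. Choose rationals $\kappa>1$ and $\beta$ as follows, writing $\lambda_0=2\sqrt\kappa/(\kappa+1)$.

- If $\nu<1$, take $\lambda_0\in[\lambda-\gamma,\lambda-\eta]$ and $\beta\in[\nu-\eta,\nu]$.
- If $\nu=1$, take $\beta=1$ and let $\kappa$ be the least positive integer with $\lambda_0\le\lambda/2$.

Let $K$ be the walk on the levels $\{0,\dots,R\}$ that steps up with probability $q=1/(\kappa+1)$ and down with probability $1-q$. It stays put when the step is impossible. It is reversible with respect to the distribution $\omega_i\propto\kappa^{-i}$. The function $r_i=\omega_0-\mathbf 1_{\{i=0\}}$ has mean zero under $\omega$, and $|r_i|<1$.

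On states $(i,\sigma)$ with $\sigma=\pm1$, define
$$Q\big((i,\sigma),(j,\sigma')\big)=(1-2\eta)\,K(i,j)\,\frac{1+\beta\sigma\sigma'}2+\eta\,\frac{\omega_j}2\,\big(2+r_i\sigma'+\sigma r_j\big). \tag{3}$$
This matrix is stochastic, has positive rational entries, and is reversible with respect to $\pi(i,\sigma)=\omega_i/2$. Put $\chi(i,\sigma)=\sigma$ and $\nu_0=(1-2\eta)\beta$. Then
$$Q\chi=\nu_0\chi+\eta r,\qquad\text{so}\qquad\|Q\chi-\nu\chi\|_\infty\le4\eta\le2\gamma. \tag{4}$$

**Lemma 4.1.** *All but the top two eigenvalues of $Q$ lie in $[-\lambda,\lambda]$. The second eigenvector is $\chi+f$, where $f$ depends only on the level, $\|f\|\le C\gamma$ and $|f_0|\le C\gamma$. Moreover, $R$ can be chosen so that $f_R\ge3$ and*

- *$\omega_R\ge c\gamma^p$, if $\nu<1$;*
- *$R=\Theta(1/\gamma)$ and $\omega_R\ge e^{-C/\gamma}$, if $\nu=1$.*

*Outline of Proof.* The increments $f_{i+1}-f_i$ satisfy a recurrence with constant coefficients, which we solve exactly in Appendix D.1. ∎

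Fix this $R$. Let $m$ be an absolute constant, chosen in Appendix E.

**Lemma 4.2.** *There are arbitrarily large connected simple regular graphs whose nodes are partitioned into classes, one for each state of $Q$, with the following properties.*

1. *Class $a$ holds a $\pi(a)$ fraction of the nodes. Each of its nodes has a $Q(a,a')$ fraction of its neighbors in class $a'$.*
2. *The spectrum of $P$ consists of that of $Q$ and further eigenvalues in $[-\lambda,\lambda]$.*
3. *Any node can be mapped to any other node of its class by an automorphism.*
4. *Each class is partitioned into "twin sets" of $m$ nodes with identical neighborhoods.*

*If $\nu=1$, one of these graphs has at most $e^{C/\gamma}$ nodes.*

The proof is in Appendix D.2. We call these graphs *ladder graphs*. Their communities are given by the sign $\sigma$.

**Theorem 4.3 (Lower bound).** *Ladder graphs belong to $\mathcal G(\lambda,\nu,\gamma)$. Put $\varepsilon_*=\omega_R/2$, which is at least $c\gamma^p$ if $\nu<1$ and at least $e^{-C/\gamma}$ if $\nu=1$. On every ladder graph:*

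1. *every coloring obtained by thresholding the second eigenvector has error at least $\varepsilon_*$;*
2. *w.h.p. the Averaging protocol has error at least $\varepsilon_*$ in all rounds $t\ge C\log n$.*

*Proof.* A node $u$ has a fraction $(1-\chi(u)P\chi(u))/2$ of its neighbors across the cut. By (4), this is within $\gamma$ of $(1-\nu)/2$. Lemmas 4.1 and 4.2 give the spectral condition.

We have $v=(\chi+f)/(1+\|f\|^2)$, and therefore
$$v(0,-1)\le-\tfrac12,\qquad \tfrac12\le v(0,+1)<v(R,-1).$$
The communities of these three classes alternate as $v$ increases, so every threshold misclassifies a whole class. By Lemma 2.2, w.h.p. the protocol gives the same color to the classes $(0,+1)$ and $(R,-1)$, so it too misclassifies a whole class. Every class holds at least an $\varepsilon_*$ fraction of the nodes. ∎

**Corollary 4.4 (Strong reconstruction for sparse cuts).** *If $\gamma\le c/\log n$, then on every $2n$-node graph in $\mathcal G(\lambda,1,\gamma)$ the Averaging protocol gives a strong reconstruction in $O(\log n)$ rounds, w.h.p.*

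*For infinitely many $n$, there is a $d$-regular $2n$-node graph in $\mathcal G(\lambda,1,\gamma)$, with $\gamma\le C/\log n$, on which w.h.p. the protocol has positive error in all rounds $t\ge C\log n$. No threshold on the Fiedler vector of this graph recovers the partition, although both communities induce subgraphs of algebraic connectivity at least $(1-\lambda-2\gamma)d$.*

*Proof.* In the first case, the bound of Theorem 3.2 is smaller than $1/(2n)$.

For the second, apply Theorem 4.3 to the ladder graphs with $2n\le e^{C/\gamma}$. As $\gamma\to0$ we have $n\ge R\to\infty$. By regularity, the Fiedler vector is $v$. The third smallest Laplacian eigenvalue is at least $(1-\lambda)d$, and deleting the cut changes the Laplacian by a matrix of norm at most $2\gamma d$. Weyl's inequality gives the last claim. ∎

## 5 A lower bound for all linear dynamics

A bad second eigenvector does not by itself rule out other protocols. They could stop early or combine many eigenvectors.

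In a *linear dynamics*, each node holds a finite vector of reals, initially independent uniform signs. In each round, all nodes apply the same linear map to their own state, the mean of their neighbors' states, and any number of fresh uniform signs. After a prescribed number of rounds, a node is blue if a designated coordinate $y(u)$ is nonnegative, and red otherwise. The maps and the number of rounds may depend on the whole graph, but not on the random signs. By induction on the rounds,
$$y=\sum_{j=1}^{\ell}F_j(P)\,x_j, \tag{5}$$
where the $F_j$ are real polynomials and the $x_j$ are independent and uniform in $\{-1,1\}^V$. Round $t$ of Averaging is the case $\ell=1$, $F_1(P)=P^t-P^{t-1}$.

**Theorem 5.1 (All linear dynamics).** *On every ladder graph, for all $\ell$ and all polynomials $F_1,\dots,F_\ell$, the coloring given by the sign of (5) has error at least $\varepsilon_*/(32m)$ with probability at least $1/16$.*

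*Outline of Proof.* The covariance matrix of $y$ commutes with $P$. Suppose that the average covariance between any two distinct classes had the sign prescribed by $\chi$. The Perron–Frobenius theorem would then give an eigenvector of $Q$ with exactly the signs of $\chi$, and there is no such eigenvector. So some two classes are wrongly correlated or uncorrelated. The twin sets make the relevant values close to Gaussian, which turns this into a constant probability of inconsistent colors. The full proof is in Appendix E. ∎

## 6 Moving beyond linear dynamics: An outlook

A simple nonlinearity defeats the ladder. Put $\tau=(\lambda+\nu)/2$, and let *clipped averaging* be the update
$$y\ \longleftarrow\ \max\{-1,\min\{1,Py/\tau\}\}.$$

**Theorem 6.1.** *There is $\varepsilon_1=\varepsilon_1(\lambda,\nu)>0$ such that, on every graph in $\mathcal G(\lambda,\nu,\gamma)$, clipped averaging takes any $\pm1$ coloring of error at most $\varepsilon_1$ to $\chi$ or $-\chi$ in $O(\log n)$ rounds. In particular, $C\log n$ rounds of Averaging followed by $O(\log n)$ rounds of clipped averaging give a strong reconstruction w.h.p.*

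*Proof.* Let $\delta=(\nu-\lambda)/4$. By symmetry, assume that the coloring is close to $\chi$. Let $e$ and $e'$ be the values of $y-\chi$ before and after a round. Since $\chi\cdot P\chi\ge\nu-4\gamma\ge\tau+\delta$ pointwise,
$$|e'|\le\max\{|Pe|-\delta,\,0\}/\tau. \tag{6}$$

We show that the bounds $\|e\|^2\le8\varepsilon_1$ and $\pi(e\ne0)\le8\varepsilon_1/\delta^2$, which hold initially, are preserved. Given these bounds, Lemma 2.1(3) and Cauchy–Schwarz imply
$$\|Pe\|^2\le\lambda^2\|e\|^2+\|\Pi e\|^2\le\big(\lambda^2+\gamma+40\varepsilon_1/\delta^2\big)\|e\|^2\le(\lambda+\delta)^2\|e\|^2$$
for small $\varepsilon_1$ and $\gamma$. By (6), $\|e'\|\le\frac{\lambda+\delta}{\lambda+2\delta}\|e\|$ and $\pi(e'\neq0)\le\|Pe\|^2/\delta^2\le8\varepsilon_1/\delta^2$.

After $O(\log n)$ rounds, $\|e\|_\infty\le2\sqrt n\,\|e\|\le\delta$, and (6) gives $e'=0$. The last claim follows from Theorem 3.2. ∎

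This algorithm has two phases and uses $n$, $\lambda$ and $\nu$, so it is not a dynamics in the strict sense of [1]. We leave open whether an equally simple parameter-free dynamics is exact on the whole class. Theorem 5.1 also does not cover coloring rules that depend nonlinearly on a node's history. Finally, the degrees of our examples grow as $\gamma\to0$, and the worst-case error at a prescribed degree may be smaller.

# Appendix

## A Toolkit

Besides Weyl's inequality and the Perron–Frobenius theorem, we use the following facts.

**A.1** ([18]). If at least $n$ coefficients of a linear combination of independent uniform signs have absolute value at least $a>0$, then the combination lies in $(-a,a)$ with probability $O(n^{-1/2})$.

**A.2** ([19]). A connected graph has $1-\lambda_2\ge1/(\text{diameter}\cdot\text{sum of degrees})$. For a simple graph on $2n$ nodes, this is at least $(2n)^{-3}$.

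**A.3** ([20]). The mean of $h$ samples drawn without replacement from a population in $[-1,1]$ deviates from the population mean by at least $a$ with probability at most $2e^{-ha^2/2}$.

**A.4** ([21]). Let $Y_1,\dots,Y_m$ be i.i.d. centered vectors with identity covariance, in dimension one or two. On every convex set, the law of $m^{-1/2}\sum_iY_i$ differs from the standard Gaussian law by at most $C\,\mathbf E|Y_1|^3/\sqrt m$, where $C$ is absolute.

## B The second eigenvector

**Proof of Lemma 2.1.** Let $u$ have degree $d_u$ and $b_u$ neighbors across the cut. Then $\chi(u)P\chi(u)=1-2b_u/d_u$, and
$$\left|\frac{b_u}{d_u}-\frac bd\right|\le\frac{\gamma(1+b/d)}{1-\gamma}\le2\gamma .$$
This is the first bound.

Write $\chi=\pi(\chi)\mathbf 1+v+h$, with $h$ in the span of the remaining eigenvectors. The degree condition gives $|\pi(\chi)|\le\gamma$. By orthogonality,
$$(\lambda_2-\nu)^2\|v\|^2+(\nu-\lambda)^2\|h\|^2\le\|P\chi-\nu\chi\|^2\le16\gamma^2 .$$
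Thus $\|z\|\le C\gamma$. It follows that $\|v\|\ge4/5$, and hence $|\lambda_2-\nu|\le5\gamma$.

Claim 2 follows from $Pz-\lambda_2z=\lambda_2\chi-P\chi$. Claim 3 follows from
$$\|\Pi g\|^2=\pi(g)^2+\frac{\langle g,\chi+z\rangle^2}{\|v\|^2}\le\pi(|g|)^2+\frac{25}{8}\Big(\pi(|g|)^2+\|z\|^2\|g\|^2\Big).\qquad∎$$

**Proof of Lemma 2.2.** Since $\|z\|\le C\gamma$, at least $n$ nodes have $|v(u)|\ge1/2$, and for these nodes $|\pi(u)v(u)|\ge1/(8n)$. Put $\alpha=\langle x^{(0)},v\rangle/\|v\|^2$. By A.1 and $\|v\|\le1$, w.h.p. $|\alpha|\ge1/(8n)$. Now
$$x^{(t)}-x^{(t-1)}=-\alpha(1-\lambda_2)\lambda_2^{t-1}v+e_t,\qquad\|e_t\|_\infty\le2\sqrt n\,\|e_t\|\le4\sqrt n\,\lambda^{t-1}.$$
We have $\lambda_2/\lambda\ge1+c$, and A.2 bounds $1-\lambda_2$ from below. So for $t\ge C\log n$, the first term determines the sign wherever $|v|\ge1/2$. ∎

## C Proof of Lemma 3.1

In this appendix, constants depend only on $\delta$, and $\theta,\varphi,p$ are defined by (1) from the pair $(\lambda',\mu)$. Put $s=\varphi/\theta=1-2/p$. The hypotheses give $c\le\varphi<\theta\le C$, so $c\le s<1$. Define
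$$A=\frac{s\sinh\varphi}{\sinh\theta},\qquad B=\cosh\varphi-A\cosh\theta=\cosh\varphi\left(1-s\,\frac{\tanh\varphi}{\tanh\theta}\right).$$
Since $\tanh$ is increasing and concave on $[0,\infty)$, we have $s\le\tanh\varphi/\tanh\theta\le1$. Hence
$$0<B\le C(1-s),\qquad A+\lambda'B=\mu. \tag{7}$$

**Step 1: an inequality in one variable.** For $\tau\ge0$, let $\Phi(\tau)=B+A\cosh\tau-\cosh(s\tau)$. We claim that
$$\Phi\ge0,\qquad\text{and}\qquad\Phi(\tau)\ge c(1-s)e^\tau\ \text{ for }\tau\notin[\theta/2,2\theta]. \tag{8}$$

Put $J(\tau)=\sinh(s\tau)/\sinh\tau$. Then $\Phi(\theta)=0$, and
$$\Phi'(\tau)=s\big(J(\theta)-J(\tau)\big)\sinh\tau,\qquad-\frac{J'(\tau)}{J(\tau)}=\frac{\tau\coth\tau-s\tau\coth(s\tau)}{\tau}.$$
The function $x\coth x$ has a positive continuous derivative on $(0,\infty)$. So $J$ is decreasing, which gives $\Phi\ge0$. For the same reason, $-J'\ge c(1-s)$ on $[\theta/2,2\theta]$. Therefore $|J(\tau)-J(\theta)|\ge c(1-s)$ whenever $|\tau-\theta|\ge\theta/4$.

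For $\tau\le\theta/2$, integrating $\Phi'$ over $[\theta/2,3\theta/4]$ gives $\Phi(\tau)\ge c(1-s)$. For $\tau\ge2\theta$, integrating over $[5\theta/4,\tau]$ gives $\Phi(\tau)\ge c(1-s)(\cosh\tau-\cosh(5\theta/4))$. This proves (8).

**Step 2: an inequality on each edge.** Fix $M>0$. For $x,y>0$, define $\Gamma(x)=\min(x^{p/2},M^{p/2-1}x)$ and
$$H(x,y)=B\,\Gamma(x)\Gamma(y)+A\,\frac{\Gamma(x)^2+\Gamma(y)^2}2-\frac12\left(\Gamma(x)^2\frac yx+\Gamma(y)^2\frac xy\right).$$
We claim that
$$H\ge0,\qquad\text{and}\qquad H(x,y)\ge c(1-s)M^p\ \text{ if }\max(x,y)\ge Me^{1-s}. \tag{9}$$

By symmetry, assume $x\ge y$. Set
$$\rho=\ln\frac xy,\qquad\rho_1=\ln\frac{\max(x,M)}{\max(y,M)},\qquad\tau=\ln\frac{\Gamma(x)}{\Gamma(y)}=\rho_1+\frac p2(\rho-\rho_1).$$
Then $0\le\rho_1\le\tau$ and $\tau-\rho=s(\tau-\rho_1)$. Consequently,
$$\frac{H(x,y)}{\Gamma(x)\Gamma(y)}=B+A\cosh\tau-\cosh(\tau-\rho)=\Phi(\tau)+\Big[\cosh(s\tau)-\cosh\big(s(\tau-\rho_1)\big)\Big].$$
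Both terms on the right are nonnegative.

Now suppose $x\ge Me^{1-s}$. If $y\ge M$, then $\rho_1=\tau$. Otherwise $\rho_1\ge1-s$. In either case, for $\tau\in[\theta/2,2\theta]$, convexity bounds the bracket from below by
$$\frac{\rho_1}{\tau}\big(\cosh(s\tau)-1\big)\ge c(1-s).$$
Together with (8), this shows that the sum of the two terms is at least $c(1-s)e^\tau$ for every $\tau$. Hence $H(x,y)\ge c(1-s)\Gamma(x)^2\ge c(1-s)M^p$.

**Step 3: summing over edges.** Let $g=\Gamma(w)$. Using reversibility, then $Pw\ge\mu w$, and finally (2) and (7), we get
$$\begin{aligned}\sum_{u,u'}\pi(u)P(u,u')H\big(w(u),w(u')\big)&=B\langle g,Pg\rangle+A\|g\|^2-\langle g^2/w,Pw\rangle\\&\le B\langle g,Pg\rangle+(A-\mu)\|g\|^2\\&\le5B\,\pi(g)^2 .\end{aligned}$$
By (9), the left-hand side is at least $c(1-s)M^p\,\pi(w\ge Me^{1-s})$. Also $g\le w^{p/2}$, $B\le C(1-s)$ and $(e^{1-s})^p=e^2$. Since $M$ was arbitrary, the finite quantity $N=\sup_{M>0}M^p\pi(w\ge M)$ satisfies
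$$\sqrt N\le C_1\,\pi(w^{p/2})$$
for a constant $C_1$. On the other hand,
$$\pi(w^{p/2})\le L^{p/2}+\int_0^\infty\min\{\varepsilon_0,N/t^2\}\,dt=L^{p/2}+2\sqrt{\varepsilon_0N}.$$
Taking $\varepsilon_0=1/(16C_1^2)$ gives $N\le4C_1^2L^p$. ∎

## D Ladder graphs

### D.1 Proof of Lemma 4.1

All constants below are independent of $R$. Put $\theta_0=\frac12\ln\kappa$. Then
$$\cosh\theta_0=\frac1{\lambda_0},\qquad q=\frac{\lambda_0}2e^{-\theta_0},\qquad1-q=\frac{\lambda_0}2e^{\theta_0},\qquad\omega_0\ge1-\frac1\kappa\ge c .$$

**The spectrum.** Suppose a function on the levels has increments $\Delta_0,\dots,\Delta_{R-1}$, and set $\Delta_{-1}=\Delta_R=0$. Its image under $K$ has increments $q\Delta_{i+1}+(1-q)\Delta_{i-1}$. The nontrivial eigenvalues of $K$ are those of this tridiagonal map, namely $\lambda_0$ times the cosines of $R$ equally spaced angles. In particular, they lie in $[-\lambda_0,\lambda_0]$.

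Without the terms containing $r$, the matrix (3) has eigenvalue $1$ on $\mathbf 1$ and eigenvalue $\nu_0$ on $\chi$, and its other eigenvalues lie in $[-\lambda_0,\lambda_0]$. The terms containing $r$ form the self-adjoint operator
$$g\mapsto\eta\big(\langle\chi,g\rangle r+\langle r,g\rangle\chi\big),$$
whose norm is $\eta\|r\|\le\eta$. Since $\lambda_0+\eta\le\lambda$, Weyl's inequality proves the first claim.

**The second eigenvector.** Let $U$ be spanned by $\chi$ and the mean-zero functions of the level. For such a function $f$,
$$Qf=(1-2\eta)Kf+\eta\langle r,f\rangle\chi .$$
Together with (4), this shows that $U$ is invariant. It is orthogonal to $\mathbf 1$. The top eigenvalue $\mu$ of $Q$ on $U$ is at least $\langle\chi,Q\chi\rangle=\nu_0>\lambda$, so it is the second eigenvalue of $Q$.

Its eigenvector has a nonzero $\chi$-component, because $\mu>\lambda_0$. Normalize it as $\chi+f$. Then
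$$\mu f=(1-2\eta)Kf+\eta r,\qquad\mu=\nu_0+\eta\langle r,f\rangle. \tag{10}$$
Hence $\|f\|\le\eta/(\mu-\lambda_0)\le C\gamma$, and $|f_0|\le C\gamma$ because $\omega_0\ge c$. Also $\mu':=\mu/(1-2\eta)=\beta+O(\gamma^2)$.

**Amplification.** Put $\eta'=\eta/(1-2\eta)$, $\varphi_0=\operatorname{arccosh}(\mu'/\lambda_0)$ and $\Delta_i=f_{i+1}-f_i$. Taking increments in (10) gives
$$\mu'\Delta_i-q\Delta_{i+1}-(1-q)\Delta_{i-1}=\eta'\,\mathbf 1_{\{i=0\}},\qquad0\le i<R .$$
The solution is unique, because $\mu'>\lambda_0$. Substitution shows that it is
$$\Delta_i=\frac{2\eta'}{\lambda_0}\,e^{\theta_0i}\,\frac{\sinh((R-i)\varphi_0)}{\sinh((R+1)\varphi_0)} .$$
For $i<R$, the last ratio is at least $(1-e^{-2\varphi_0})e^{-(i+1)\varphi_0}$. Since $c\le\varphi_0\le C$,
$$f_R\ge c\gamma\sum_{i=0}^{R-1}e^{(\theta_0-\varphi_0)i}-C\gamma. \tag{11}$$

If $\nu<1$, then $\theta_0=\theta+O(\gamma)$ and $\varphi_0=\varphi+O(\gamma)$. Take $R=\lceil\ln(C_0/\gamma)/(\theta-\varphi)\rceil$, with $C_0$ a large constant. For small $\gamma$ we have $R\gamma\le1$, so the last summand in (11) is at least $cC_0/\gamma$. Thus $f_R\ge3$. Moreover,
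$$\omega_R=\omega_0e^{-2\theta_0R}\ge ce^{-2\theta R}\ge c\gamma^p .$$

If $\nu=1$, then $\mu'=1+O(\gamma^2)$, so $\varphi_0=\theta_0+O(\gamma^2)$. Take $R=\lceil C_0/\gamma\rceil$. For small $\gamma$ we have $R\gamma^2\le1$, so every summand in (11) is at least $c$. Again $f_R\ge3$ for large $C_0$, and $\omega_R\ge e^{-C/\gamma}$. ∎

### D.2 Proof of Lemma 4.2

Choose $N_0$ so that every $N_0\pi(a)$ is an integer. Partition a set $X$ of $N_0$ points into cells $X_a$ of these sizes. For $\xi\in X_a$ and $\xi'\in X_{a'}$, put
$$P_0(\xi,\xi')=Q(a,a')/|X_{a'}|.$$
The matrix $P_0$ is symmetric and stochastic, with positive rational entries. Its spectrum is that of $Q$ together with zeros. Let $W$ be a common denominator of its entries.

Take any integer $k\ge C\log(2W)$ and put $h=\lceil16k/\lambda^2\rceil$. Then $Wh<2^k$. For each $1\le j\le W$, there is a set $S_j\subseteq\mathbb F_2^k\setminus\{0\}$ of size $jh$ on which every nontrivial character has mean at most $\lambda$ in absolute value. Indeed, such a character has mean $-1/(2^k-1)\ge-\lambda/2$ on the nonzero vectors. By A.3 and a union bound, a uniformly random set of size $jh$ fails with probability at most $2^{k+1}e^{-h\lambda^2/8}<1$.

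The node set is $X\times\mathbb F_2^k\times\{1,\dots,m\}$. Join $(\xi,\zeta,l)$ to $(\xi',\zeta',l')$ when
$$\zeta+\zeta'\in S_{WP_0(\xi,\xi')} .$$
This graph is simple and regular of degree $d=mhW$. The class of a node is given by the cell of its first coordinate.

Properties 1 and 4 are immediate, with twin sets obtained by varying $l$. Property 3 follows by permuting points within cells, translating $\zeta$, and permuting the values of $l$.

For property 2, note that $P$ annihilates functions that sum to zero on every twin set. The orthogonal complement splits according to the characters of $\mathbb F_2^k$. For the trivial character, $P$ acts as $P_0$. For any other character, it acts as a symmetric matrix whose entries are bounded in absolute value by those of $\lambda P_0$, so its norm is at most $\lambda$. Since $Q$ has positive entries, the eigenvalue $1$ is simple, and the graph is connected.

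If $\nu=1$, then $\kappa$ is an integer and $\beta=1$. We may take $N_0=2\sum_{i=0}^R\kappa^i$ and $W=(\kappa+1)\kappa^RN_0^2/\eta$. With the smallest admissible $k$, the graph has $mN_02^k\le e^{C/\gamma}$ nodes. ∎

## E Proof of Theorem 5.1

Say that two nodes are *in conflict* under a coloring if they share a color but not a community, or share a community but not a color. However colors are matched to communities, one of the two nodes is then misclassified.

Split (5) as $y=y^\circ+y'$, where $y^\circ=\sum_jF_j(0)x_j$. The values $y^\circ(u)$ are independent and symmetric. The vector $y'$ involves only positive powers of $P$, so it is constant on twin sets. Its covariance matrix is $S(P)$, where
$$S=\sum_j\big(F_j-F_j(0)\big)^2 .$$
By Lemma 4.2(3), the variance of $y'(u)$ depends only on the class of $u$.

**Claim.** *There are distinct classes $a,a'$ such that uniformly random nodes $u\in a$ and $u'\in a'$ are in conflict under the coloring by $y'$ with probability at least $1/4$.*

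Suppose first that the variance vanishes on some class $a$. Its nodes are always blue. By symmetry, any node of the other community is blue with probability at least $1/2$, and the claim follows. So assume that all variances are positive.

*Finding the classes.* Put $T(a,a')=\chi(a)\chi(a')S(Q)(a,a')$. Suppose that all off-diagonal entries of $T$ are positive. By Perron–Frobenius, applied to $T$ plus a large multiple of the identity, $T$ has a one-dimensional eigenspace spanned by a positive vector $g$. Then $\chi g$ spans an eigenspace of $S(Q)$. As $Q$ commutes with $S(Q)$, we have $Q(\chi g)=\alpha\chi g$ for some $\alpha$. By (4),
$$\alpha\,\pi(g)=\langle\chi,Q(\chi g)\rangle=\langle Q\chi,\chi g\rangle\ge(\nu-2\gamma)\pi(g).$$
So $\alpha>\lambda$, and by Lemma 4.1 the vector $\chi g$ is a multiple of $\mathbf 1$ or of $\chi+f$. Each of these has the same sign at $(0,+1)$ as at $(R,-1)$, whereas $\chi g$ does not. This contradiction shows that $T(a,a')\le0$ for some $a\ne a'$.

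For $u\in a$, Lemma 4.2(1) gives $S(Q)(a,a')=\sum_{u'\in a'}S(P)(u,u')$. Since variances are constant on classes, the signed correlation
$$\varrho(u,u')=\chi(u)\chi(u')\operatorname{Corr}\big(y'(u),y'(u')\big)$$
has nonpositive mean over $a\times a'$.

*From correlation to conflict.* A centered Gaussian pair with signed correlation $\varrho$ is in conflict with probability
$$\frac{\arccos\varrho}{\arccos(-1)}\ge0.31\,(1-\varrho),$$
where we used $\arccos\varrho\ge1-\varrho$. The mean of this bound over $a\times a'$ is at least $0.31$.

In $y'$, the coefficient of $x_j(\xi,\zeta,l)$ does not depend on $l$. Hence $(y'(u),y'(u'))$ is a sum of $m$ i.i.d. vectors, each a linear combination of independent signs. Normalize such a vector $Y$ to have identity covariance on the span of its support, which has dimension one or two. Expanding the fourth moment gives $\mathbf E|Y|^4\le3(\mathbf E|Y|^2)^2\le12$.

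The conflict event is a union of two quadrants. By A.4, its probability is within $C/\sqrt m$ of the Gaussian value, with $C$ absolute. We fix $m\ge5$ so that $C/\sqrt m\le0.06$. This proves the claim.

**Returning to $y$.** Take twin sets $I\subseteq a$ and $I'\subseteq a'$. Except with probability at most $4\cdot2^{-m}\le1/8$, each of them contains a node with $y^\circ\ge0$ and a node with $y^\circ\le0$. In that case, each contains a node whose color under $y$ equals its color under $y'$. A conflict between $I$ and $I'$ under $y'$ then forces a misclassified node in $I\cup I'$ under $y$.

Let $Z\in[0,1]$ be the fraction of pairs $(I,I')$ whose union contains a node misclassified by $y$. By the claim, $\mathbf EZ\ge1/4-1/8=1/8$. Therefore $Z\ge1/16$ with probability at least $1/16$.

On this event, in one of the two classes at least a $1/32$ fraction of the twin sets contain a misclassified node. That class holds at least an $\varepsilon_*$ fraction of all nodes, so the error is at least $\varepsilon_*/(32m)$. ∎
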